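# Optimal dimension dependence of particle approximations of granular medium equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many particles are needed to approximate the granular medium equation
$$\partial_t\mu=\operatorname{div}(\mu\nabla V)+\operatorname{div}(\mu(\nabla W*\mu))+\Delta\mu$$
in high dimension $d$. Here $V$ is $1$-convex, and $W$ is convex and radial with growth exponent $q\ge2$ and growth constant $L$. The initial data have $q$-th moment at most $d^{q/2}$.

Every method that sees the datum only through $N$ independent samples has worst-case squared Wasserstein error at least $c\min\{d,Ld^{q/2}/N\}$, provided that $d$ is large, $100\le L\le e^{d/1000}$, and $N\le cLd^{q^2/4}$. The usual particle system attains this order, uniformly in time. Hence the dimension exponent $2(q-1)$ of Benko, Chlebicka, Endal and Miasojedow can be lowered to $q/2$ and no further. For $q>2$, a second example shows that the particle system needs the exponent $q/2$ even at equilibrium, whatever the initial datum.

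## 1. Introduction

We determine the optimal power of the dimension in the $O(1/N)$ error bound for particle approximations of the granular medium equation
$$\partial_t\mu=\operatorname{div}(\mu\nabla V)+\operatorname{div}(\mu(\nabla W*\mu))+\Delta\mu\quad\text{in }\mathbb R^d\times(0,\infty),\qquad \mu(0)=\mu_0. \tag{1}$$
The solution $\mu(t)$ is the law of the McKean–Vlasov process
$$dY_t=-\big(\nabla V(Y_t)+(\nabla W*\mu(t))(Y_t)\big)\,dt+\sqrt2\,dB_t,\qquad Y_0\sim\mu_0. \tag{2}$$
Computations usually replace (2) by the system
$$dX^i_t=-\Big(\nabla V(X^i_t)+\frac1N\sum_{j\ne i}\nabla W(X^i_t-X^j_t)\Big)dt+\sqrt2\,dB^i_t,\qquad i=1,\dots,N, \tag{3}$$
started from $\mu_0^{\otimes N}$. We write $\mu^N(t)$ for the law of $X^1_t$.

For convex potentials, the uniform-in-time estimate $W_2^2(\mu^N(t),\mu(t))=O(1/N)$ goes back to Malrieu [12], who built on the coupling in [20]. Extensions can be found in [6, 13, 19]. Benko, Chlebicka, Endal and Miasojedow [4] made the dependence on the dimension explicit while analysing a forward-backward splitting algorithm. For interactions with growth exponent $q$, their Theorem 4 gives
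$$\sup_{t\ge0}W_2^2(\mu^N(t),\mu(t))\le C\,\frac{d^{2(q-1)}}{N}. \tag{4}$$
This term fixes the number of particles in their algorithm.

One might hope to do much better. Under additional hypotheses, the error of one marginal has order $N^{-2}$, see [2, 10, 11, 17]. For weak Lipschitz interactions at equilibrium, it is at most of order $d/N^2$ up to logarithms [9]. Moreover, a method could reweight the particles or correct their bias. We show how little these possibilities gain in the worst case over the class of [4]. We know of no earlier lower bound that identifies the dimension exponent in this class.

Our contributions are:

*(i)* a lower bound with exponent $q/2$ for all methods based on samples of $\mu_0$;

*(ii)* a matching upper bound for (3);

*(iii)* for $q>2$, an example in which (3) needs the exponent $q/2$ at equilibrium.

We work under the following assumptions, which are those of [4] with the convexity constant rescaled to $1$ and with $q\ge 2$.

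**(W)** $W\in C^1(\mathbb R^d)$ is convex and radial. For given $q\ge2$ and $L>0$ and all $x,y$,
$$|\nabla W(x)-\nabla W(y)|\le L\min\{|x-y|,1\}\big(1+|x|^{q-1}+|y|^{q-1}\big). \tag{5}$$

**(V)** $V\in C^1(\mathbb R^d)$ is $1$-convex and is minimal at $0$. Its gradient satisfies a condition of the form (5) with some exponent and some constant.

For worst-case statements we normalise the data by

**($\mu_0$)** $\ \mu_0(|\cdot|^q)\le d^{q/2}$.

This places the data on the scale $\sqrt d$ of a standard Gaussian vector. The proof of (4) uses the same scale for the moment of order $2(q-1)$.

**Algorithms.** An *$N$-particle method* is any Markov kernel $\mathsf A$ from $(\mathbb R^d)^N$ to $\mathbb R^d$. It receives $N$ independent samples of $\mu_0$ and returns one random point, whose law is
$$\mathsf A[\mu_0]:=\int \mathsf A(\boldsymbol x,\cdot)\,d\mu_0^{\otimes N}(\boldsymbol x).$$
The kernel may depend on $V$, $W$ and the target time. Its computation and internal randomness are unlimited.

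System (3) is one such method. Another is [4, Algorithm 2], which iterates
$$\boldsymbol X_{k+1}=\operatorname{prox}^\tau_{\Psi}(\boldsymbol X_k)+\sqrt{2\tau}\,\boldsymbol G_{k+1},\qquad \Psi(\boldsymbol x):=\sum_iV(x^i)+\frac1N\sum_{i<j}W(x^i-x^j),$$
with independent standard Gaussian vectors $\boldsymbol G_k$. Every step size and every inexact proximal solver is allowed.

**Main result for arbitrary particle methods.** Set $T:=10^{-4}$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $q\ge2$, $d\ge d_0(q)$, $100\le L\le e^{d/1000}$, and $1\le N\le cLd^{q^2/4}$. Let $V(x)=\frac12|x|^2$. Then there is a potential $W$ satisfying* (W) *such that, for every $N$-particle method $\mathsf A$, some finitely supported datum satisfying* ($\mu_0$) *gives*
$$W_2^2\big(\mathsf A[\mu_0],\mu(T)\big)\ge c\min\Big\{d,\frac{Ld^{q/2}}N\Big\}.$$
*If $N\le cLd^{q/2}$, then $W$ does not depend on $N$, and the datum is supported in $\{|x|\le\sqrt d\}$.*

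The bound is attained by the particle system itself.

**Theorem 2.** *Assume* (V)*,* (W)*, and $\mu_0\in\mathscr P_q(\mathbb R^d)$. For all $d,N\ge1$ and $t\ge0$,*
$$W_2^2\big(\mu^N(t),\mu(t)\big)\le C_q\,L\,\frac{d^{q/2}+e^{-t}\mu_0(|\cdot|^q)}N,$$
*where $C_q$ depends only on $q$. Under* ($\mu_0$)*, the left-hand side is also at most $4d$.*

Several consequences follow.

*(i)* The optimal exponent in (4) is $q/2$. For $q=3$, the class containing the physical potential $|x|^3/3$, the factor $d^4$ becomes $d^{3/2}$. The proof of (4) uses a variance where its square root would suffice, so that argument can already give $d^{q-1}$. Passing to $d^{q/2}$ requires the additional estimate of Lemma 3.1.

*(ii)* Let $d,L$ be as in Theorem 1 and let $d^{-q(q-2)/8}\le\varepsilon<\sqrt{cd}$. The number of particles needed by the best method for $W_2$-accuracy $\varepsilon$, in the worst case under (V), (W) and ($\mu_0$), is
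$$N\asymp_q L\,d^{q/2}\varepsilon^{-2}.$$
For $q>2$ this covers every fixed $\varepsilon>0$ in all large dimensions.

*(iii)* A bound $K/N^2$ that is uniform over our class must have $K\gtrsim L^2d^{q}$, even for data in the ball of radius $\sqrt d$. To see this, take $N=\lfloor cLd^{q/2}\rfloor$.

*(iv)* For $q=2$, the potential in Theorem 1 has an $L$-Lipschitz gradient. Thus $\min\{d,Ld/N\}$ is also the optimal order for radial convex interactions with $L$-Lipschitz gradient, in the range $N\le cLd$. For comparison, [9, Theorem 4] gives $O(L^2d/N)$ at equilibrium, without radial symmetry.

**Main result at equilibrium.** Theorem 1 uses unknown data with many clusters. The next example shows that, for system (3), no choice of initial datum lowers the exponent.

**Theorem 3.** *Let $q>2$ and $d\ge d_0(q)$. There are $V$ satisfying* (V) *and $W$ satisfying* (W) *with $L=2$ such that*
$$\lim_{t\to\infty}W_2^2\big(\mu^N(t),\mu(t)\big)\ge c_q\sqrt{\frac d{\log d}}\qquad\text{whenever }\ 1\le N\le c_q\frac{d^{(q-1)/2}}{\log d},$$
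*for every $\mu_0\in\mathscr P_2(\mathbb R^d)$. Here $c_q>0$ depends only on $q$.*

At the largest admissible $N$, the error is at least a constant times $d^{q/2}/(N\log^{3/2}d)$. So the term $d^{q/2}$ in Theorem 2 is necessary up to a logarithmic factor, even for $\mu_0=\delta_0$.

Let us describe the ideas. In Theorem 1 the mass sits on nearly orthogonal pairs of antipodal points, and only antipodal clusters interact. The displacement of each cluster records the small mass of its partner.

It is not enough to show that these masses are hard to estimate, because sampling can be much easier than estimation. For $W\equiv0$, a single sample of $\mu_0$ produces an exact sample of $\mu(t)$. We use instead that output probabilities are polynomials with nonnegative coefficients in the masses. This observation is familiar from Bernoulli factories [8, 14]. It gives a three-point inequality, which we average over the clusters as in Assouad's method [3]. A different approach to lower bounds for sampling appears in [7].

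In Theorem 3 the potential penalises rare pairs of distant points. Finitely many particles can avoid such pairs by becoming slightly correlated. Two independent copies of the mean-field equilibrium cannot do so, and the equilibrium must contract.

**Organization.** Section 2 collects notation and a stability estimate. Sections 3, 4 and 5 prove Theorems 2, 1 and 3, respectively. Section 6 discusses extensions and open questions. An estimate on the sphere is deferred to the Appendix.

## 2. Preliminaries

### 2.1. Notation and standard facts

We write $\mu(f)=\int f\,d\mu$. The space $\mathscr P_k$ consists of probability measures with finite $k$-th moment, $W_2$ is the quadratic Wasserstein distance, and $H$ is the relative entropy. A prime on a random variable denotes an independent copy.

Under (W) we normalise $W(0)=0$, so $W\ge0$. Radial symmetry, convexity, and (5) with $y=0$ give
$$\nabla W(x)=a(|x|)\,x,\qquad 0\le a(r)\le L(1+r^{q-2}). \tag{6}$$
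Under (V) and (W), the function $\Psi$ is $1$-convex, $\nabla\Psi(0)=0$, and the drift in (3) is $-\nabla\Psi$.

We use four classical inequalities.

- **Gaussian concentration.** For a standard Gaussian vector $G$ in $\mathbb R^n$ and $t\ge0$, we have $\mathbb P(|G|>\sqrt n+t)\le e^{-t^2/2}$ and $\mathbb P(|G|<\sqrt n-1-t)\le e^{-t^2/2}$.
- **Šidák's inequality** [18]. Centred jointly Gaussian variables satisfy $\mathbb P(\max_i|\gamma_i|\le s)\ge\prod_i\mathbb P(|\gamma_i|\le s)$.
- **Talagrand's inequality** [15]. If $\nu\propto e^{-U}$ with $U$ $1$-convex, then $W_2^2(\mu,\nu)\le2H(\mu|\nu)$.
- **The entropy inequality.** For every Borel set $E$, we have $\mu(E)\log(1/\nu(E))\le H(\mu|\nu)+\log2$.

### 2.2. Solutions and their stability

Assume (V) and (W). For compactly supported $\mu_0$, equations (2) and (3) have unique strong solutions, with all moments locally bounded in time. See [6, Theorem 2.6] and [13, Section 1].

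**Lemma 2.1.** *Let $Y$ solve (2) with compactly supported $\mu_0$. Let $\widehat Y$ have locally bounded moments of all orders and laws $\widehat\mu(t)$, and suppose that*
$$d\widehat Y_t=-\big(\nabla V(\widehat Y_t)+(\nabla W*\widehat\mu(t))(\widehat Y_t)\big)dt+\xi_t\,dt+\sqrt2\,dB_t$$
*with the same Brownian motion. Then*
$$\mathbb E|Y_t-\widehat Y_t|^2\le e^{-t}\,\mathbb E|Y_0-\widehat Y_0|^2+\int_0^te^{s-t}\,\mathbb E|\xi_s|^2ds.$$

*Proof.* Put $\Delta=Y-\widehat Y$. Since $\nabla W$ is odd and monotone,
$$2\,\mathbb E\big[\Delta\cdot\big(\nabla W(Y-Y')-\nabla W(\widehat Y-\widehat Y')\big)\big]=\mathbb E\big[(\Delta-\Delta')\cdot\big(\nabla W(Y-Y')-\nabla W(\widehat Y-\widehat Y')\big)\big]\ge0.$$
Hence $\frac d{dt}\mathbb E|\Delta|^2\le-2\mathbb E|\Delta|^2-2\mathbb E[\Delta\cdot\xi]\le-\mathbb E|\Delta|^2+\mathbb E|\xi|^2$. Integration gives the claim. ∎

Taking $\xi=0$ shows that $\mu_0\mapsto\mu(t)$ is a contraction in $W_2$. For general $\mu_0\in\mathscr P_2$, we understand $\mu(t)$ as its continuous extension. The map $\mu_0\mapsto\mu^N(t)$ is also a contraction, by convexity of $\Psi$. In both of our examples the gradients are globally Lipschitz for each fixed choice of parameters, so the solutions there are the classical ones.

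## 3. Propagation of chaos with exponent $q/2$

The moment estimate in [4, Theorem 3] discards the contribution of the interaction because it has a favourable sign. We keep this term, since it controls the variance of the force.

**Lemma 3.1.** *Assume* (V) *and* (W)*, and let $\mu_0$ have compact support. For $k\ge2$ set $\mathcal D_k(t):=\mathbb E\big[a(|Y_t-Y_t'|)\,|Y_t-Y_t'|^k\big]$. Then*
$$\int_0^te^{s-t}\mathcal D_k(s)\,ds\le\frac{2^k}k\Big(e^{-t}\mu_0(|\cdot|^k)+2(d+k-2)^{k/2}\Big).$$

*Proof.* For $x,y\in\mathbb R^d$,
$$\begin{aligned}(|x|^{k-2}x-|y|^{k-2}y)\cdot(x-y)&=\tfrac12(|x|^{k-2}+|y|^{k-2})|x-y|^2+\tfrac12(|x|^{k-2}-|y|^{k-2})(|x|^2-|y|^2)\\&\ge2^{1-k}|x-y|^k.\end{aligned}$$
Let $m_k(t)=\mathbb E|Y_t|^k$. Apply Itô's formula, use $x\cdot\nabla V(x)\ge|x|^2$, and symmetrise the interaction term in $Y,Y'$. This gives
$$\dot m_k+k2^{-k}\mathcal D_k\le-km_k+k(d+k-2)m_{k-2}.$$
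By the Jensen and Young inequalities, the last term is at most $(k-2)m_k+2(d+k-2)^{k/2}$. Therefore
$$\dot m_k+m_k+k2^{-k}\mathcal D_k\le2(d+k-2)^{k/2}.$$
Multiply by $e^s$ and integrate over $s\in[0,t]$. ∎

*Proof of Theorem 2.* Projecting $\mu_0$ onto large balls does not increase its moments and approximates it in $W_2$. We may thus assume compact support.

We use the synchronous coupling of [12, 20]. Let $Y^i$ solve (2), driven by $B^i$ and started at $X_0^i$. Put
$$\zeta^i:=\frac1N\sum_{j\ne i}\nabla W(Y^i-Y^j)-(\nabla W*\mu)(Y^i).$$
Then $\frac d{dt}(\boldsymbol X-\boldsymbol Y)=-(\nabla\Psi(\boldsymbol X)-\nabla\Psi(\boldsymbol Y))-\boldsymbol\zeta$. Since $\Psi$ is $1$-convex,
$$\frac d{dt}|\boldsymbol X-\boldsymbol Y|^2\le-|\boldsymbol X-\boldsymbol Y|^2+|\boldsymbol\zeta|^2. \tag{7}$$

Write $\Gamma=\mathbb E|\nabla W(Y-Y')|^2$ and $\Gamma_0=\mathbb E|(\nabla W*\mu)(Y)|^2\le\Gamma$. Given $Y^i$, the summands in $\zeta^i$ are independent with mean $(\nabla W*\mu)(Y^i)$. Hence, using (6) in the last step,
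$$\mathbb E|\zeta^i|^2=\frac{N-1}{N^2}(\Gamma-\Gamma_0)+\frac{\Gamma_0}{N^2}\le\frac\Gamma N\le\frac LN(\mathcal D_2+\mathcal D_q).$$
By (7) and exchangeability,
$$W_2^2(\mu^N(t),\mu(t))\le\frac LN\int_0^te^{s-t}\big(\mathcal D_2(s)+\mathcal D_q(s)\big)ds.$$
The first claim follows from Lemma 3.1 and $\mu_0(|\cdot|^2)\le1+\mu_0(|\cdot|^q)$.

The second moments of both $X^1_t$ and $Y_t$ satisfy $\dot m\le2d-2m$. Under ($\mu_0$) they are initially at most $d$, so they remain at most $d$. This gives the bound $4d$. ∎

## 4. The lower bound for all particle methods

The following lemma is the only property of particle methods that we need.

**Lemma 4.1.** *Let $\nu_-,\nu_0,\nu_+$ be finitely supported probability measures with $\nu_0(\{x\})^2\le\Lambda\,\nu_-(\{x\})\,\nu_+(\{x\})$ for every $x$. If $\Lambda^N\le2$, then every $N$-particle method $\mathsf A$ and every bounded measurable $f$ satisfy*
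$$\|f\|_{L^2(\mathsf A[\nu_0])}\le\|f\|_{L^2(\mathsf A[\nu_-])}+\|f\|_{L^2(\mathsf A[\nu_+])}.$$

*Proof.* Put $g(\boldsymbol x)=\int f^2\,d\mathsf A(\boldsymbol x,\cdot)\ge0$. By the Cauchy–Schwarz inequality,
$$\mathsf A[\nu_0](f^2)\le\sqrt2\sum_{\boldsymbol x}g(\boldsymbol x)\sqrt{\nu_-^{\otimes N}(\{\boldsymbol x\})\,\nu_+^{\otimes N}(\{\boldsymbol x\})}\le\sqrt{2\,\mathsf A[\nu_-](f^2)\,\mathsf A[\nu_+](f^2)}.$$
The right-hand side is at most $\mathsf A[\nu_-](f^2)+\mathsf A[\nu_+](f^2)$. Take square roots. ∎

### 4.1. The potential and the data

Throughout this section, $V(x)=\frac12|x|^2$, $q\ge2$, $d\ge d_0(q)$, and $100\le L\le e^{d/1000}$. Fix a radius $R\ge\sqrt d$ and set
$$\kappa:=\frac{LR^{q-2}}{10},\qquad p:=\frac1\kappa\le\frac1{10},\qquad\eta:=\min\Big\{1,\sqrt{\frac\kappa{10N}}\Big\},\qquad h:=\frac{TR\eta}8.$$
Fix also an integer $M$ with
$$1\le M\le\min\{\kappa/8,\ e^{d/256}\}. \tag{8}$$

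Define $W$ by $\nabla W(x)=a(|x|)x$. Here $a=0$ on $[0,1.6R]$, $a=\kappa$ on $[1.9R,\infty)$, and $a$ is affine in between.

**Lemma 4.2.** *The potential $W$ satisfies* (W)*, and $\nabla W$ is $8\kappa$-Lipschitz.*

*Proof.* The eigenvalues of the Hessian are $a(r)$ and $a(r)+ra'(r)$, and both lie in $[0,8\kappa]$. Let $b=\max\{|x|,|y|\}$. If $b\le R$, both gradients in (5) vanish. Otherwise,
$$|\nabla W(x)-\nabla W(y)|\le\min\{8\kappa|x-y|,2\kappa b\}\le8\kappa b\min\{|x-y|,1\},$$
and $8\kappa b\le Lb^{q-1}$. ∎

Choose unit vectors $e_1,\dots,e_M$ with $|e_i\cdot e_j|\le1/8$ for $i\ne j$. They exist because, by Hoeffding's inequality, independent uniform elements of $\{\pm d^{-1/2}\}^d$ fail with probability at most $M(M-1)e^{-d/128}<1$.

For $\theta\in\{-1,0,1\}^M$, put $b_j=\exp(\theta_j\eta)$ and
$$\mu_0^\theta:=p\sum_{j=1}^M\big(\delta_{Re_j}+b_j\,\delta_{-Re_j}\big)+r^\theta\delta_0,$$
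where $r^\theta$ makes the total mass equal to one. By (8), $r^\theta\ge1-4Mp\ge1/2$. Moreover,
$$\mu_0^\theta(|\cdot|^k)\le4MpR^k\qquad\text{for all }k>0. \tag{9}$$

We call $Re_j$ and $-Re_j$ *partners*. Partners are at distance $2R$. Any other two distinct atoms are at a distance between $R$ and $1.5R$.

### 4.2. An explicit approximate solution

For $0<b\le3$, let $u(t,b)$ and $v(t,b)$ solve
$$\dot u=-u-b(u+v),\qquad\dot v=-v-(u+v),\qquad u(0)=v(0)=1.$$
Then $u+v=2e^{-(2+b)t}$, and
$$u=e^{-t}\Big(1-2b\int_0^te^{-(1+b)s}ds\Big),\qquad v=e^{-t}\Big(1-2\int_0^te^{-(1+b)s}ds\Big).$$
In particular, $|u-1|\le 7T$ and $|v-1|\le7T$ for $t\le T$. Also,
$$\partial_bu(T,b)=-2e^{-T}\int_0^T(1-bs)e^{-(1+b)s}ds\le-T.$$
Since $|e^{\pm\eta}-1|\ge\eta/2$, we obtain
$$R\,|u(T,e^{\pm\eta})-u(T,1)|\ge4h. \tag{10}$$

Let $\widehat Y_0\sim\mu_0^\theta$ and $d\widehat Y_t=-(\widehat Y_t+J_t)\,dt+\sqrt2\,dB_t$, where
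$$J_t:=\begin{cases}b_j\big(\widehat Y_t+v(t,b_j)Re_j\big)&\text{if }\widehat Y_0=Re_j,\\ \widehat Y_t-u(t,b_j)Re_j&\text{if }\widehat Y_0=-Re_j,\\0&\text{if }\widehat Y_0=0.\end{cases}$$
Given $\widehat Y_0$, the vector $\widehat Y_t$ is Gaussian with covariance $\sigma^2\,\mathrm{Id}$ for some $\sigma^2\le2t$. Its mean in the three cases is $u(t,b_j)Re_j$, $-v(t,b_j)Re_j$, and $0$. Since $7T+3\sqrt{2T}<1/20$ and $R\ge\sqrt d$, Gaussian concentration gives
$$\mathbb P\big(|\widehat Y_t-\widehat Y_0|>R/20\ \big|\ \widehat Y_0\big)\le\mathbb P(|G|>3R)\le e^{-2R^2},\qquad t\le T. \tag{11}$$

We have $\kappa\le e^{R^2/1000}R^q$. Consequently,
$$\kappa^3R^2e^{-R^2}\to0\quad\text{as }d\to\infty,\text{ uniformly in the admissible }L\text{ and }R. \tag{12}$$

Let $\widehat\mu^\theta(t)$ be the law of $\widehat Y_t$, and let $\mu^\theta$ solve (1) with datum $\mu_0^\theta$.

**Lemma 4.3.** *For $d\ge d_0(q)$ and every $\theta$, we have $W_2^2(\mu^\theta(T),\widehat\mu^\theta(T))\le p/288$.*

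*Proof.* Let $P$ be the event that $\widehat Y_0$ and $\widehat Y_0'$ are partners. Write $\mathbb E'$ for integration over the independent copy. The conditional means above and $\kappa p=1$ show that $J_t=\mathbb E'[\kappa\mathbf 1_P(\widehat Y_t-\widehat Y_t')]$. Thus Lemma 2.1 applies with $Y_0=\widehat Y_0$ and
$$\xi_t=\mathbb E'\Big[\big(a(|\widehat Y_t-\widehat Y_t'|)-\kappa\mathbf 1_P\big)(\widehat Y_t-\widehat Y_t')\Big].$$

Suppose that both copies lie within $R/20$ of their starting points. Their distance is then at least $1.9R$ on $P$ and at most $1.6R$ off $P$. In both cases the integrand vanishes.

By (11), the remaining event has probability at most $2e^{-2R^2}$. Also $\mathbb E|\widehat Y_t-\widehat Y_t'|^4\le CR^4$. The Jensen and Cauchy–Schwarz inequalities therefore give $\mathbb E|\xi_t|^2\le C\kappa^2R^2e^{-R^2}$ for $t\le T$. We conclude by (12). ∎

### 4.3. Proof of the lower bound

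**Proposition 4.4.** *Suppose that (8) holds and $h\ge1$. Every $N$-particle method satisfies*
$$\max_\theta W_2^2\big(\mathsf A[\mu_0^\theta],\mu^\theta(T)\big)\ge\frac{Mph^2}{288}.$$

*Proof.* **Step 1. Test functions.** Define
$$E_j:=\big\{x:\ |x-Re_j|\le R/20,\ \ |e_j\cdot x-Ru(T,1)|\le h\big\},\qquad f_j:=\big(1-\operatorname{dist}(\cdot,E_j)/h\big)_+.$$
Since $h\le R/20$, the function $f_j$ is supported within distance $R/10$ of $Re_j$. The supports are therefore disjoint, and each $f_j$ is $1/h$-Lipschitz. Hence
$$\sum_j|f_j(x)-f_j(y)|^2\le2|x-y|^2/h^2.$$
Set
$$\Delta_j(\theta):=\|f_j\|_{L^2(\mathsf A[\mu_0^\theta])}-\|f_j\|_{L^2(\widehat\mu^\theta(T))}.$$
Integrate the preceding inequality against a coupling and use the triangle inequality in $L^2$. This gives
$$\sum_j\Delta_j(\theta)^2\le\frac2{h^2}\,W_2^2\big(\mathsf A[\mu_0^\theta],\widehat\mu^\theta(T)\big). \tag{13}$$

**Step 2. The solution singles out $\theta_j=0$.** By Chebyshev's inequality and $h\ge1$,
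$$\mathbb P\big(|e_j\cdot\widehat Y_T-Ru(T,b_j)|>h\ \big|\ \widehat Y_0=Re_j\big)\le2T.$$
By (12), we may assume that $e^{-2R^2}\le10^{-4}p$.

If $\theta_j=0$, then (11) gives
$$\widehat\mu^\theta(T)(f_j^2)\ge p\,(1-2T-e^{-2R^2})\ge0.81\,p.$$

Suppose that $\theta_j\ne0$. By (10), a particle started at $Re_j$ can lie in the support of $f_j$ only if its $e_j$-coordinate deviates from the mean by at least $2h$. A particle started at another atom must move by more than $R/20$. Therefore
$$\widehat\mu^\theta(T)(f_j^2)\le2Tp+e^{-2R^2}\le0.01\,p.$$

**Step 3. The method cannot do the same.** Fix $j$ and all other coordinates of $\theta$. Let $\theta^-,\theta^0,\theta^+$ correspond to $\theta_j=-1,0,1$.

At each nonzero atom, the mass under $\mu_0^{\theta^0}$ is the geometric mean of the other two masses. At the origin, put $r=r^{\theta^0}\ge1/2$. Since $p\le1/10$ and $2\cosh\eta-2\le2\eta^2$,
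$$r^{\theta^-}r^{\theta^+}=r^2-(rp+p^2)(2\cosh\eta-2)\ge r^2(1-5p\eta^2).$$
Our choice of $\eta$ gives $(1-5p\eta^2)^N\ge1-5Np\eta^2\ge1/2$. So Lemma 4.1 applies with $\Lambda=(1-5p\eta^2)^{-1}$. Together with Step 2, it yields
$$\Delta_j(\theta^-)+\Delta_j(\theta^+)-\Delta_j(\theta^0)\ge(0.9-0.1-0.1)\sqrt p\ge\tfrac12\sqrt p.$$
The average of $\Delta_j^2$ over these three parameters is thus at least $p/36$.

**Step 4. Averaging.** Average over the remaining coordinates and sum over $j$. By (13), some $\theta$ satisfies
$$W_2^2\big(\mathsf A[\mu_0^\theta],\widehat\mu^\theta(T)\big)\ge Mph^2/72.$$
Since $Mh^2\ge1$, Lemma 4.3 and the triangle inequality finish the proof. ∎

*Proof of Theorem 1.* Put $c_0=T^2/6400$. Assume that $N\le c_0Ld^{q^2/4}$ and $d\ge64/T^2$. Choose
$$R:=\max\Big\{\sqrt d,\Big(\frac N{c_0L}\Big)^{1/q}\Big\},\qquad M:=\Big\lfloor\frac{Ld^{q/2}}{80R^2}\Big\rfloor.$$
Then $R^2\le d^{q/2}$, so $M\ge1$ and
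$$\frac{d^{q/2}}{16R^q}\le Mp\le\frac{d^{q/2}}{8R^q}\le\frac18.$$
Also $M\le Ld^{q/2}\le e^{d/256}$ for large $d$. Thus (8) holds, and (9) shows that every $\mu_0^\theta$ satisfies ($\mu_0$). Next,
$$h^2=\frac{T^2}{64}\min\Big\{R^2,\frac{LR^q}{100N}\Big\}\ge1.$$
Proposition 4.4 bounds the error from below by an absolute constant times
$$\frac{d^{q/2}}{R^q}\min\Big\{R^2,\frac{LR^q}{100N}\Big\}.$$

If $N\le c_0Ld^{q/2}$, then $R=\sqrt d$, and this expression equals $\min\{d,Ld^{q/2}/(100N)\}$. In this case $W$ does not depend on $N$, and the data lie in $\{|x|\le\sqrt d\}$.

Otherwise $LR^q/(100N)=64/T^2\le R^2$, and the expression equals $Ld^{q/2}/(100N)$. A sufficiently small absolute $c\le c_0$ gives the theorem. ∎

## 5. The lower bound at equilibrium

In this section $q>2$, the dimension is large, and $c,C$ denote positive constants depending only on $q$. Set
$$\ell:=(\log d)^{-1/2},\qquad m:=\lfloor\ell\sqrt d\rfloor,\qquad n:=d-m,\qquad\rho:=\tfrac12\sqrt d,\qquad F:=\rho^{q-1},\qquad\alpha:=\frac{\sqrt d}{\ell F}.$$
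Let $\overline\Phi$ be the standard Gaussian tail function, and define $s$ by $\overline\Phi(s)=\alpha$. Since $\alpha=2^{q-1}d^{1-q/2}\sqrt{\log d}$, we have $s\ell\to\sqrt{q-2}$ as $d\to\infty$. Define $D>0$ by
$$D^2:=2(\rho+\ell)^2\Big(1+\frac{s+\ell}{\sqrt n}\Big)+16m.$$
For large $d$ we have $\rho+\ell\le D\le\sqrt d$.

Write $x=(y,z)\in\mathbb R^n\times\mathbb R^m$. Our potentials are
$$V(x):=\frac12|x|^2+\frac d2(|y|-\rho)_+^2,\qquad W(x):=F\int_0^{|x|}\min\{(r-D)_+,1\}\,dr.$$

The second term of $V$ is convex, has a $d$-Lipschitz gradient, and vanishes for $|x|\le\rho$. Since $d=4\rho^2$, assumption (V) holds with growth exponent $4$ and an absolute constant.

The potential $W$ is convex and radial. Its gradient is $F$-Lipschitz, is bounded by $F$, and vanishes for $|x|\le\rho$. Hence (W) holds with $L=2$.

We recall the standard description of the long-time limits [1, 5, 12]. Let $\nu\propto e^{-V}$. For every $\mu_0\in\mathscr P_2$, the following convergences hold in $W_2$.

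- The law $\mu^N(t)$ converges to the first marginal $\pi^N$ of $\boldsymbol\pi\propto e^{-\Psi}$.
- The solution $\mu(t)$ converges to the unique minimiser $\overline\mu$ of
$$\mu\longmapsto H(\mu|\nu)+\frac12\iint W(x-x')\,d\mu(x)\,d\mu(x'). \tag{14}$$
This minimiser satisfies $\overline\mu\propto e^{-V-W*\overline\mu}$.

We show that $\pi^N$ is close to $\nu$, whereas $\overline\mu$ is not.

### 5.1. Geometry of the example

Under $\nu$, the variables $|y|$, $y/|y|$ and $z$ are independent. The direction is uniform, and $z$ is standard Gaussian. The logarithmic derivative of the density of $|y|$ is
$$\frac{n-1}r-r-d(r-\rho)_+.$$
It is at least $\sqrt d$ for $r\le\rho$, and at most $-\sqrt d$ for $r\ge\rho+3/\sqrt d$. Shifting the radial integral by $t\ge0$ gives
$$\nu(|y|\le\rho-t)\le e^{-t\sqrt d},\qquad\nu\big(|y|\ge\rho+3/\sqrt d+t\big)\le e^{-t\sqrt d}. \tag{15}$$
In particular, the set $K:=\{|y|\le\rho+\ell,\ |z|^2\le4m\}$ satisfies $\nu(K)\ge1/2$.

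Put $S(x,x'):=-\sqrt n\,\dfrac{y\cdot y'}{|y||y'|}$, so that
$$|x-x'|^2=|y|^2+|y'|^2+\frac{2|y||y'|}{\sqrt n}S(x,x')+|z-z'|^2. \tag{16}$$

**Lemma 5.1.** *Fix $A>0$ and put $B=4A+42$. For large $d$:*

*(i) If $x,x'\in K$, then $(|x-x'|-D)_+\le(S(x,x')-s-\ell)_+$.*

*(ii) If $|y|,|y'|\ge\rho-A\ell$ and $S(x,x')\ge s+B\ell$, then $|x-x'|\ge D+\ell$.*

*Proof.* For (i), identity (16) gives
$$|x-x'|^2-D^2\le\frac{2(\rho+\ell)^2}{\sqrt n}(S-s-\ell)_+\le2D\,(S-s-\ell)_+.$$
When $|x-x'|\ge D$, divide by $|x-x'|+D\ge2D$.

For (ii), we use $s\ell=O(1)$ to expand
$$|x-x'|^2\ge2(\rho-A\ell)^2\Big(1+\frac{s+B\ell}{\sqrt n}\Big)=\frac d2+\frac{ds}{2\sqrt n}+\Big(\frac B2-2A\Big)\ell\sqrt d+O(1).$$
Similarly, since $D\le\sqrt d$,
$$(D+\ell)^2\le\frac d2+\frac{ds}{2\sqrt n}+\Big(2+\frac12+16+2\Big)\ell\sqrt d+O(1).$$
The claim follows because $B/2-2A=21>20.5$ and $\ell\sqrt d\to\infty$. ∎

### 5.2. The particles avoid the interaction

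**Lemma 5.2.** *If $N\alpha\le\sqrt d$, then $W_2^2(\pi^N,\nu)\le8N\alpha+3$.*

*Proof.* Let
$$\mathcal Z:=\int\exp\Big(-\frac1N\sum_{i<j}W(x^i-x^j)\Big)d\nu^{\otimes N}.$$
Since $W\ge0$, we have $H(\boldsymbol\pi|\nu^{\otimes N})\le-\log\mathcal Z$.

By Lemma 5.1(i), the integrand equals $1$ if all $x^i\in K$ and $|S(x^i,x^j)|\le s+\ell$ for all $i\ne j$. Reveal the points one at a time. Membership in $K$ is independent of the direction $y/|y|$. By Lemma A.1(i), each new point therefore meets these conditions with conditional probability at least $\frac14e^{-4N\alpha}$. Thus
$$-\log\mathcal Z\le N(4N\alpha+\log4).$$
Exchangeability and Talagrand's inequality give
$$NW_2^2(\pi^N,\nu)\le W_2^2(\boldsymbol\pi,\nu^{\otimes N})\le2N(4N\alpha+\log4),$$
which proves the lemma. ∎

### 5.3. The mean-field equilibrium contracts

**Lemma 5.3.** *There is $\varepsilon_0=\varepsilon_0(q)\in(0,1)$ such that $W_2(\overline\mu,\nu)\ge\varepsilon_0\sqrt m$ for large $d$.*

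*Proof.* **Step 1. The variable $y$ hardly contracts.** Test (14) with $\nu$ conditioned on $K$. We have $W(x)\le\frac F2(|x|-D)_+^2$, so Lemmas 5.1(i) and A.1(ii) give
$$H(\overline\mu|\nu)\le\log2+CF\ell^2\alpha\le C\ell\sqrt d.$$
By (15) and the entropy inequality, we can fix $A=A(q)$ such that $\overline\mu(|y|<\rho-A\ell)\le1/8$.

Let $X=(Y,Z)\sim\overline\mu$. Integration by parts gives
$$d=\mathbb E[X\cdot\nabla V(X)]+\tfrac12\mathbb E\big[a(|X-X'|)|X-X'|^2\big]\ge\mathbb E|X|^2.$$
By Markov's inequality, the set
$$E:=\{|y|\ge\rho-A\ell,\ |x|\le3\sqrt d\}$$
has $\overline\mu(E)\ge3/4$.

**Step 2. The variable $z$ feels the interaction.** Integration by parts in $z$ alone gives
$$m-\mathbb E|Z|^2=\tfrac12\,\mathbb E\big[a(|X-X'|)\,|Z-Z'|^2\big]. \tag{17}$$
By uniqueness, $\overline\mu$ is invariant under $O(n)\times O(m)$. Therefore $S(X,X')$ is independent of $(|Y|,|Y'|,Z,Z')$ and has the law considered in Lemma A.1.

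Take $B=4A+42$. If $X,X'\in E$ and $S(X,X')\ge s+B\ell$, then Lemma 5.1(ii) yields
$$a(|X-X'|)\ge\frac{F\ell}{6\sqrt d}=\frac1{6\alpha}.$$
By Lemma A.1(iii), the condition on $S$ has probability at least $c_B\alpha$. Symmetry also gives $\mathbb E[\mathbf 1_E(X)Z]=0$. Thus (17) implies
$$m-\mathbb E|Z|^2\ge\frac{c_B}{12}\,\mathbb E\big[\mathbf 1_E(X)\mathbf 1_E(X')|Z-Z'|^2\big]\ge\frac{c_B}8\,\mathbb E\big[\mathbf 1_E(X)|Z|^2\big]. \tag{18}$$

**Step 3. Conclusion.** Write $W_2(\overline\mu,\nu)=\varepsilon\sqrt m$, and suppose that $\varepsilon\le1/5$. An optimal coupling provides a standard Gaussian vector $G\in\mathbb R^m$ with $\|Z-G\|_{L^2}\le\varepsilon\sqrt m$. Hence the left-hand side of (18) is at most $2\varepsilon m$.

Since $\operatorname{Var}|G|^2=2m$, for large $d$ we have
$$\mathbb E[\mathbf 1_E(X)|G|^2]\ge\tfrac34m-\sqrt{2m}\ge m/2.$$
It follows that $\|\mathbf 1_E(X)Z\|_{L^2}\ge(2^{-1/2}-1/5)\sqrt m\ge\sqrt m/2$. Now (18) gives $\varepsilon\ge c_B/64$. Take $\varepsilon_0=\min\{1/5,c_B/64\}$. ∎

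*Proof of Theorem 3.* Let $N\le\varepsilon_0^2m/(64\alpha)$. Then $N\alpha\le\sqrt d$, and Lemma 5.2 gives $W_2^2(\pi^N,\nu)\le\varepsilon_0^2m/4$ for large $d$. By Lemma 5.3,
$$\lim_{t\to\infty}W_2(\mu^N(t),\mu(t))=W_2(\pi^N,\overline\mu)\ge\tfrac12\varepsilon_0\sqrt m.$$
It remains to note that $m\ge\frac12\sqrt{d/\log d}$ and $m/\alpha\ge2^{-q}d^{(q-1)/2}/\log d$. ∎

## 6. Comments on extensions and open problems

*(i) The equation without diffusion.* The authors of [4] note that their bounds also hold when $\Delta\mu$ is removed. In that case Theorem 1 holds for **every** $N\ge1$. Indeed, the process of Section 4.2 without noise is an exact solution, and the exceptional probabilities in Step 2 of Proposition 4.4 vanish. The condition $h\ge1$ is then unnecessary, and we can always take $R=\sqrt d$. The proof of Theorem 2 applies with the Itô terms omitted.

*(ii) The order of the moment.* Let $2\le k<q$, and fix $A\ge1$ and $L\ge100$. For large $d$, apply Proposition 4.4 with
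$$R=A\sqrt d,\qquad M=\lfloor\kappa/(8A^k)\rfloor,\qquad N=\lceil\kappa\rceil.$$
By (9), the data satisfy $\mu_0(|\cdot|^k)\le d^{k/2}$. The error is at least an absolute constant times $A^{q-k}Ld^{q/2}/N$. Since $A$ is arbitrary, no moment of lower order can replace the $q$-th moment in ($\mu_0$).

*(iii) What remains open.* Our lower bounds are worst-case statements in large dimension. The potentials depend on $d$, and the constants have not been optimised. A particular potential, such as $|x|^3/3$, may behave better than its class. With diffusion, we do not determine the optimal error for $N>cLd^{q^2/4}$. We also do not know whether the logarithms in Theorem 3 can be removed.

*(iv) The time step.* Theorem 1 covers every time discretisation. Theorems 2 and 3 concern the continuous-time system (3), and we have not studied the error due to the step size. See [16] for recent progress on that error for the Langevin algorithm.

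## Appendix

We keep the notation of Section 5.

**Lemma A.1.** *Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, and put $S=\sqrt n\,\omega_1$. Fix $B\ge0$. For $d\ge d_0(q,B)$:*

*(i) For unit vectors $v_1,\dots,v_k$ with $k\alpha\le\sqrt d$,*
$$\mathbb P\big(\sqrt n\,|\omega\cdot v_i|\le s+\ell\text{ for all }i\big)\ge\tfrac12e^{-4k\alpha}.$$

*(ii) $\mathbb E(S-s-\ell)_+^2\le C\ell^2\alpha$.*

*(iii) $\mathbb P(S\ge s+B\ell)\ge c_B\alpha$, where $c_B>0$ depends only on $q$ and $B$.*

*Proof.* Write $\omega=G/|G|$ with $G$ standard Gaussian. Let
$$\Omega:=\big\{\,\big||G|/\sqrt n-1\big|\le\ell^3\big\}.$$
For large $d$, Gaussian concentration gives $\mathbb P(\Omega^c)\le e^{-d^{3/4}}$. Since $s\ell$ is bounded, we also have $s/(1-\ell^3)\le s+\ell$.

(i) On $\Omega$, the condition $|G\cdot v_i|\le s$ implies $\sqrt n|\omega\cdot v_i|\le s+\ell$. By Šidák's inequality, the required probability is at least
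$$(1-2\alpha)^k-e^{-d^{3/4}}\ge e^{-4k\alpha}-e^{-d^{3/4}}\ge\tfrac12e^{-4k\alpha}.$$

(ii) On $\Omega$ we have $(S-s-\ell)_+\le2(G_1-s)_+$. The bound $\overline\Phi(s+t)\le e^{-st}\overline\Phi(s)$ gives $\mathbb E(G_1-s)_+^2\le2\alpha/s^2\le C\ell^2\alpha$. The complement of $\Omega$ contributes at most $ne^{-d^{3/4}}\le\ell^2\alpha$.

(iii) On $\Omega$, the condition $G_1\ge s+(B+1)\ell$ implies $S\ge s+B\ell$ for large $d$. We have $\overline\Phi(t)\asymp t^{-1}e^{-t^2/2}$ for $t\ge1$, and $s\ell$ is bounded. Hence $\overline\Phi(s+(B+1)\ell)\ge2c_B\alpha$ for a suitable $c_B>0$. Subtracting $\mathbb P(\Omega^c)\le c_B\alpha$ proves the claim. ∎
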